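# Near-Optimal Approximation for NFT Profit Maximization on Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A marketplace promotes non-fungible tokens (NFTs) by giving free copies to influential users, auctioning a limited supply, and letting buyers breed offspring. Teng et al. formulated this task as *NFT Profit Maximization (NPM)* and stated the approximation ratio $1/(ea(1+c))$. Here $a$ can be as large as the number of users, and $c$ grows with the quantities, the breeding quota, and the value of offspring.

We give a randomized algorithm with expected ratio $(0.3764-\varepsilon)/(1+\rho)$. The parameter $\rho=c/(2q_{\max}c_{BQ})$ compares the scaled value of one offspring with two minimum reserve prices, in the model where only purchased copies breed and each breeds at most once. For fixed $\varepsilon$, the algorithm takes polynomial time under independent cascades, linear thresholds, or any explicitly listed distribution of live-edge graphs.

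For every fixed bound on $\rho$, it is NP-hard to raise the numerator to $0.433$ for listed distributions, or to $0.633$ for independent cascades. With no bound on $\rho$, even the ratio $2^{-|V|^{1-\varepsilon}}$ is NP-hard, where $V$ is the set of users.

## 1 INTRODUCTION

NFT launches are advertised through *airdrops*, in which selected users receive a token and spread interest in it. Three features distinguish such a launch from classical viral marketing. 1) *Recipients do not bid*, so an airdrop may remove a valuable customer. 2) *Supply is limited*, so only the highest bids count. 3) *Tokens breed*, so sales of different NFTs interact.

Teng et al. [1] combined these features in NPM. Their main theorem (Theorem 4.3 of [1]) states that their algorithm QOOA has ratio

$$\frac1{ea(1+c)},\qquad a=\max_k\frac{r(\hat S_k,1)}{p_k},\qquad c=\frac{\lambda q_{\max}c_{BQ}A_{\max}}{p_{\min}}. \tag{1}$$

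Here $r(\hat S_k,1)$ is the total valuation of the bidders reached by a solution of an unlimited-supply relaxation, $p_k$ is a reserve price, and $q_{\max}$ is the largest quantity. The other symbols are defined in Section 3. Even without breeding, (1) can be of order $1/|V|$.

A better analysis of QOOA cannot give a constant. Take one NFT with one copy, budget $b$, reserve price 1, and two bidders $v,v'$ of valuation 1. Each of $b$ other users activates $v$ with probability $\xi$, and $v$ activates $v'$ with probability $2\xi$. QOOA selects $v$, finds no further gain, and afterwards only swaps seeds. It earns at most $2\xi$, whereas the optimum is at least $1-(1-\xi)^b$. The quotient tends to $2/b$ as $\xi\to0$. In this example $a<1$ and (1) exceeds 1 for small $\xi$, so we compare with (1) only when $a\ge1$.

Throughout, put

$$\rho=\frac{\lambda A_{\max}}{2p_{\min}},\qquad \kappa=e^{-3/4},\qquad \alpha=1-e^{-\kappa}=0.37647\ldots,$$

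and let $\Omega=0.56714\ldots$ solve $\Omega=e^{-\Omega}$. Our contributions are as follows.

- We obtain expected ratio $(\alpha-\varepsilon)/(1+\rho)$ under independent cascades (IC), linear thresholds (LT), and listed live-edge distributions (Theorem 4.7). Compared with (1), the factor $a$ disappears, the constant exceeds $1/e$, and $c$ is divided by $2q_{\max}c_{BQ}$.
- For listed distributions and every fixed bound on $\rho$, we show that the ratio $(1-\Omega+\varepsilon)/(1+\rho)$ is NP-hard. Our algorithm is thus within a factor $1.15$ of optimal in that model. For IC, we prove hardness with $1-1/e$ in place of $1-\Omega$ (Theorem 3.2).
- For unrestricted $\rho$, we prove NP-hardness of the ratio $2^{-|V|^{1-\varepsilon}}$ under IC. The earlier bound was $|V|^{-1/(\log\log|V|)^{O(1)}}$ under the exponential time hypothesis [1].

## 2 RELATED WORK

**Influence and revenue maximization.** Kempe et al. [2] gave the live-edge descriptions of IC and LT. Hartline et al. [3] studied marketing in which recipients of free goods pay nothing. Teng, Tai, Yu, and Chen [4] added a quantity constraint at a common price and gave an exponential-time exact method and a heuristic. We know of no guarantee for NPM beyond (1).

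**Non-monotone objectives.** The factor $1/e$ in (1) comes from measured continuous greedy [5]. Later submodular algorithms, such as the $0.401$-approximations of [6, 7], affect only that factor, because the auction revenue itself is not submodular.

Linear programming gives $1/2$ for directed cuts with prescribed part sizes [8]. Du [9] lowers the coordinates of a fractional solution by a common scalar map and obtains $2\sqrt3-3\approx0.464$ for a class that contains the unlimited-supply revenue. We also lower coordinates, but must handle competition for a limited supply. Since $1-\Omega<0.464$, Du's constant cannot extend to that setting for listed distributions unless P = NP.

**Borrowed techniques.** Our use of random clocks follows the correlation-gap argument of Calinescu et al. [10]. The sampler is of the Karp–Luby type [11]. The main reduction combines Feige's use of label partitions [12] with a product construction akin to Moshkovitz's fortification [13].

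## 3 PROBLEM FORMULATION

We restate the model of [1], fix our conventions, and then prove the hardness results.

### 3.1 NFT Terminology

**Definition 3.1 (Project).** A project is a set $N$ of NFTs. NFT $k$ has traits $T_k$, a reserve price $p_k>0$, an integer airdrop budget $b_k$, and a quantity limit $l_k$. At quantity $q$ its assessment is

$$A(k,q)=\exp\Big(\eta_0+\frac{\eta_1}{q}+\eta_2\sum_{t\in T_k}\frac{|N|}{Occ(t,N)}+\eta_3\,\mathrm{own}_k\Big),\tag{2}$$

where $\eta_1\ge0$, $Occ(t,N)$ counts the NFTs with trait $t$, and $\mathrm{own}_k$ is the impact of past owners. A user's valuation is the assessment times her preference, a number in $[0,1]$. As in [1], valuations are taken to be available numerically.

**Definition 3.2 (Diffusion).** Let $G$ be a friendship network on $V$, and put $n=|V|$. A seed set activates the users reachable from it in a random *live-edge* subgraph $\omega$.

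- Under IC, edges are live independently.
- Under LT, each user independently selects at most one incoming edge.
- In the *list model*, the possible subgraphs and their probabilities are given explicitly.

The subgraphs used by different NFTs may have any joint distribution.

### 3.2 Problem Definition

A *plan* $(S,Q)$ specifies seeds $S_k$ with $|S_k|\le b_k$ and a quantity $1\le q_k\le l_k$ for each NFT. A *bidder* for $k$ is a user whose valuation is at least $p_k$. Among the active bidders outside $S_k$, those with the $q_k$ highest valuations each buy one copy at their valuation. Write $TP_k(S_k,q_k)$ for the expected payment, and $TP=\sum_kTP_k$.

Purchased copies may then breed in pairs. A buyer may use two of her own copies, or one of hers and one that a friend offers for siring. Each copy is used at most once, and each buyer breeds at most $c_{BQ}$ times.

Let $O$ be the set of distinct offspring, one for each pair of parent NFTs that breeds. Offspring are assessed by (2) with $N\cup O$ in place of $N$. Let $OS$ be the expected total assessment of all offspring copies, and $A_{\max}$ the largest possible assessment of one copy.

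**Definition 3.3 (NPM).** Given $\lambda\ge0$, find a plan maximizing $f=TP+\lambda\,OS$.

**Lemma 3.1.** *Every plan satisfies $TP\le f\le(1+\rho)TP$.*

PROOF. The expected number of sales is at most $TP/p_{\min}$, and each offspring copy uses two sold copies. □

If airdropped copies may also breed and only the quota is enforced, the same count gives Lemma 3.1, and hence Theorem 4.7, with $c/q_{\max}$ in place of $\rho$.

**Theorem 3.2.** *Fix a rational $\rho_0\ge0$ and $\varepsilon\in(0,1)$. It is NP-hard to approximate NPM within*

1. *$(1-\Omega+\varepsilon)/(1+\rho_0)$ in the list model, on instances with $\rho\le\rho_0$;*
2. *$(1-1/e+\varepsilon)/(1+\rho_0)$ under IC with probabilities in $\{0,1\}$, on instances with $\rho\le\rho_0$;*
3. *$2^{-n^{1-\varepsilon}}$ under IC with probabilities in $\{0,1\}$, when $\rho$ is unrestricted.*

We first treat a single auction.

**Lemma 3.3.** *For every $\delta\in(0,1)$, given one NFT with one copy in the list model, it is NP-hard to distinguish two cases. (Yes) Some feasible seed set sells the copy with probability 1. (No) Every feasible seed set sells it with probability at most $1-\Omega+6\delta$.*

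PROOF. We use the hardness of Label Cover [12, 14]. An instance is a biregular bipartite graph on $L\cup W$ with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. For every $\sigma>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those where at most a $\sigma$ fraction of the edges can be satisfied. Set

$$K=\lceil1/\delta\rceil,\quad B=2K/\delta,\quad T=\lceil(B/\delta)^2\rceil,\quad\sigma=\delta^2/(B^2K).$$

*Users.* A *block* is a tuple $U=(u_1,\dots,u_T,j)\in L^T\times[C]$, with $C$ chosen below. It has one non-bidding *promoter* $(U,\tau)$ for each $\tau\in\Sigma^T$. A *group* is a pair $g=(w,\phi)$ with $w\in W$ and $\phi:\Sigma'\to[K]$. It has $K$ bidders $(g,i)$. There is one further bidder $v^*$.

Let $b_0$ be the number of blocks and $b_1$ the number of bidders $(g,i)$. Choose $C$ so that $b_1\le\delta b_0$. The budget is $b_0+b_1$.

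*Diffusion.* A *query* of $w$ chooses a uniform $t\in[T]$, a uniform neighbor $u_t$ of $w$, and the other entries of a block uniformly. A promoter $(U,\tau)$ of that block *proposes* $\pi_{u_tw}(\tau_t)$. To *wire* $(g,i)$, make a fresh query of $w$, and create live edges to $(g,i)$ from those promoters of the block whose proposals lie in $\phi^{-1}(i)$.

Fix a rational probability $\mu$ within $\delta$ of $1/(1+\Omega)$, and choose a uniform group $g$.

- With probability $\mu$, wire all $K$ bidders of $g$ independently.
- Otherwise, wire one uniform bidder $(g,i)$ and make the edge from it to $v^*$ live.

This distribution has polynomially many outcomes.

*Yes case.* In every block, seed the promoter carrying the satisfying labels. In every group, seed all bidders except the one with $i=\phi(\text{label of }w)$. That bidder is active whenever it is wired. It can therefore buy in the first kind of outcome, and $v^*$ can buy in the second.

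*No case.* Fix a feasible seed set. Let $\chi_{g,i}$ be the probability that wiring $(g,i)$ joins it to a seeded promoter. We claim that

$$\mathbb E_g\sum_i(\chi_{g,i}-1/K)^+\le4\delta.\tag{3}$$

At most a $2/B$ fraction of the blocks contain more than $B$ seeds. For uniform $w$, the queried block is uniform. Discarding the seeds of those blocks therefore changes the left side of (3) by at most $2K/B=\delta$.

Let $m(U)\le B$ count the remaining seeds in $U$, so that $\mathbb Em\le1+\delta$. Let $\nu_w(y)$ be the expected number of remaining seeds that propose $y$ in a query of $w$, and put $m_w=\sum_y\nu_w(y)\le B$.

Label $w$ by a maximizer of $\nu_w$. To label $u$, choose $t$ and a block with $u_t=u$ uniformly, and use the entry $\tau_t$ of a uniform remaining seed of that block. Use any label if there is no such seed. This satisfies an expected fraction at least $\mathbb E_w\max_y\nu_w(y)/B$ of the edges, so $\mathbb E_w\max_y\nu_w(y)\le B\sigma$.

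After the discarding, $\chi_{g,i}\le\sum_{y\in\phi^{-1}(i)}\nu_w(y)$. Over uniform $\phi$, this sum has mean $m_w/K$ and variance at most $B\max_y\nu_w(y)/K$. By Cauchy–Schwarz,

$$\mathbb E_g\sum_i(\chi_{g,i}-m_w/K)^+\le B\sqrt{K\sigma}=\delta .$$

The $T$ functions $\mathbb E[m\mid u_t]-\mathbb Em$ are mutually orthogonal projections of $m-\mathbb Em$. Jensen's inequality thus gives

$$\operatorname{Var}(m_w)\le\frac1T\sum_t\operatorname{Var}\big(\mathbb E[m\mid u_t]\big)\le \frac{B^2}{T}\le\delta^2.$$

Hence $\mathbb E(m_w-1)^+\le2\delta$, and (3) follows.

Let $s_g$ be the fraction of unseeded bidders in $g$, and $s=\mathbb Es_g$. By (3) and concavity, the first kind of outcome yields a sale with probability at most

$$\mathbb E_g\big[1-(1-1/K)^{Ks_g}\big]+4\delta\le1-e^{-s}+5\delta.$$

A sale in the second kind requires $(g,i)$ to be active, which has probability at most $1-s+5\delta$. The total is at most

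$$\frac{1-e^{-s}+\Omega(1-s)}{1+\Omega}+6\delta.$$

The fraction is largest at $s=\Omega$, where it equals $1-\Omega$. □

PROOF OF THEOREM 3.2. From a SAT formula, construct a single auction $I$ with quantity limit $l$. If the formula is satisfiable, some seed set always sells $l$ copies. Otherwise, every seed set sells at most $\beta l$ copies in expectation.

- For part 1, use Lemma 3.3, with $l=1$ and $\beta=1-\Omega+6\delta$.
- For part 2, use Feige's theorem [12]. It is NP-hard to distinguish whether $b$ sets of a given family cover all $l$ elements, or any $b$ sets cover at most $\beta l$, where $\beta=1-1/e+\delta$. Sets are non-bidders that surely activate their elements, and elements are bidders.
- For part 3, use one non-bidder who surely activates one bidder, with budget 1 and $l=\beta=\delta=1$.

Also construct a graph without isolated vertices that is 3-colorable exactly when the formula is satisfiable. Let $F$ consist of $D=\lceil\log_2(2+\rho_0/\delta)\rceil$ disjoint copies of it. Let $m$ be the number of edges of $F$, and put $M=\lceil m/\delta\rceil$.

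Below, a *breeder* always breeds and never sires, and a *sire* does the opposite. Friendships between breeders and sires are never live. We set $c_{BQ}=1$.

*Main NFTs.* There are $M$ pairs of main NFTs. Each NFT has a private copy of $I$ and is valued only by the bidders of that copy. In each pair, the bidders of the first copy are breeders, those of the second are sires, and every such breeder is a friend of every such sire. In the list model, each listed subgraph repeats one outcome of $I$ in all copies.

*Coloring NFTs.* Each vertex $i$ of $F$ has an NFT with budget 1 and limit $\deg(i)$. For each color $\gamma$, a non-bidder $(i,\gamma)$ surely activates bidders $(i,e,\gamma)$, one for each edge $e\ni i$. These bidders value only NFT $i$. Orient the edges of $F$. For $e=(i,i')$, the users $(i,e,\gamma)$ are breeders and the users $(i',e,\gamma')$ are sires, and they are friends exactly when $\gamma\ne\gamma'$.

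*Assessments.* Each NFT has one private trait, and an offspring inherits the trait of its breeder's NFT. Set $\eta_2=\ln4$ and $\eta_0=\eta_1=\eta_3=0$. All preferences are 0 or 1, and all reserve prices equal $p=4^{|N|}$, so every sale pays $p$.

An offspring's trait occurs at least twice in $N\cup O$. Its assessment is therefore at most $2^{|N|+|O|}$, with equality for offspring of main NFTs. Since $|O|\le M+m$, we have $A_{\max}\le A^*:=2^{|N|+M+m}$. Setting $\lambda=2\rho_0p/A^*$ ensures $\rho\le\rho_0$.

Suppose the formula is satisfiable. Sell all main copies, and seed the coloring NFTs according to a proper coloring. Then $|O|=M+m$, and each main pair has $l$ offspring copies worth $A^*$. Thus $f\ge2Mlp(1+\rho_0)$.

Otherwise, under every plan, each of the $D$ copies in $F$ has an edge with no offspring. Every offspring is then worth at most $2^{-D}A^*$. The count in Lemma 3.1 gives

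$$f\le(1+2^{-D}\rho_0)\,TP\le(1+\delta)(2M\beta l+2m)p\le2Mlp(1+\delta)(\beta+\delta).$$

The two properties used here, few main sales and no properly colored copy, can be checked in polynomial time for a given plan. Every ratio above $(1+\delta)(\beta+\delta)/(1+\rho_0)$ is therefore NP-hard. Small $\delta$ gives parts 1 and 2.

For part 3, let $s$ be the size of the formula and take $\rho_0=2^{s^C}$. Then $n\le s^{C+O(1)}$, so $4/(1+\rho_0)<2^{-n^{1-\varepsilon}}$ for a large constant $C$. □

## 4 APPROXIMATION ALGORITHM

### 4.1 Algorithm Overview

By Lemma 3.1, it suffices to approximate each $TP_k$ within $\alpha-\varepsilon$. We use three ideas.

1) *Assigning buyers to seeds.* A linear program credits each buyer to one seed and caps the credit of each seed.

2) *Damped rounding.* Large seed probabilities are reduced, so that every user has a good chance of remaining eligible to bid.

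3) *Spare bidders.* When a bidder is seeded, another bidder can take her place. This compensates for the damping of seeds that reach many bidders.

### 4.2 Algorithm Description

Fix an NFT with budget $b\ge1$ and a quantity $q$. (With budget zero, nothing can be sold.) Valuations do not increase with $q$, so only $q\le\min\{l_k,n\}$ matters for $TP_k$.

Let $\mathrm{val}(v)$ be the valuation of $v$ if it meets the reserve price, and zero otherwise. Let $E_\omega$ contain the pairs $(u,v)$ with $u\ne v$ and $v$ reachable from $u$ in $\omega$. For a set $E$ of pairs, write $\Gamma(S)=\{v:(u,v)\in E\text{ for some }u\in S\}$. Taking $E=E_\omega$, the revenue in $\omega$ is

$$g_\omega(S)=\int_0^\infty\min\big\{q,\ |\{v\in\Gamma(S)\setminus S:\mathrm{val}(v)>t\}|\big\}\,dt.\tag{4}$$

Lemma 4.1 supplies a short weighted sum $\hat g=\sum_\omega\mu_\omega g_\omega$ close to $TP_k(\cdot,q)$. Our linear program maximizes

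$$\sum_\omega\mu_\omega\sum_{(u,v)\in E_\omega}\mathrm{val}(v)\,z^\omega_{uv}$$

over $x\in[0,1]^V$ with $\sum_ux_u\le b$, where each $z=z^\omega$ is supported on $E_\omega$ and satisfies

$$0\le z_{uv}\le x_u,\qquad\sum_vz_{uv}\le qx_u,\qquad\sum_uz_{uv}\le1-x_v,\qquad\sum_{u,v}z_{uv}\le q.\tag{5}$$

Assigning each buyer to one seed that reaches her shows that the optimum is at least $\hat g^*:=\max_{|S|\le b}\hat g(S)$.

The damping function is

$$\theta(x)=\min\{x,\ (1+2x)/4\}.$$

**Algorithm 1.** Put $\delta=\varepsilon/3$. For each NFT and each $q\le\min\{l_k,n\}$, compute a candidate as follows.

1. Construct $\hat g$.
2. If $b\le\delta^{-2}$, maximize $\hat g$ by enumeration.
3. Otherwise, solve the linear program and put each $u$ in $S$ independently with probability $1-e^{-\theta(x_u)}$. If $|S|>b$, keep a uniform subset of size $b$.

For each NFT, return the quantity and candidate with the largest estimated revenue.

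### 4.3 Theoretical Analysis

Let $TP_k^*$ be the largest feasible value of $TP_k$.

**Lemma 4.1.** *Under IC, LT, or the list model, the sums $\hat g$ can be constructed in time polynomial in the input size and $1/\delta$ so that, with probability at least $1-\delta$, we have $|\hat g(S)-TP_k(S,q)|\le\delta\,TP_k^*$ for all $S$ and all $q\le\min\{l_k,n\}$.*

PROOF. In the list model, use the list. Otherwise, let $Y(\omega)$ be the sum of $\mathrm{val}(v)$ over users with a live edge from another user. Then

$$g_\omega(S)\le Y(\omega)\le n\sum_ug_\omega(\{u\}).$$

Hence $\bar Y=\mathbb EY\le n^2TP_k^*$. If $\bar Y=0$, take $\hat g=0$.

Otherwise, choose $v$ with probability proportional to $\mathrm{val}(v)\Pr[v\text{ has a live incoming edge}]$, and sample $\omega$ conditioned on that event. Under IC and LT, both steps and the computation of $\bar Y$ take polynomial time. The sample has law $\Pr[\omega]Y(\omega)/\bar Y$. So $\bar Yg_\omega(S)/Y(\omega)$ lies in $[0,\bar Y]$ and has mean $TP_k(S,q)$.

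Average $O(n^4\delta^{-2}(n+\log(1/\delta)))$ samples for each $q$. Hoeffding's inequality and a union bound over at most $n2^n$ pairs $(S,q)$ finish the proof. □

For the next five lemmas, fix $x$ and a set $E$ of pairs of distinct users. Put $\theta_u=\theta(x_u)$ and $h_u=e^{-\theta_u}$. Let $S$ be the rounded set before truncation. Let $A$ and $H$ be *independent* sets, distributed as $S$ and $V\setminus S$ respectively.

**Lemma 4.2.** $\mathbb E\min\{q,|\Gamma(S)\setminus S|\}\ge\mathbb E\min\{q,|\Gamma(A)\cap H|\}$.

PROOF. Start from the pair $(S,V\setminus S)$ and make the two membership bits of each user independent, one user at a time. Condition on the bits of all users other than $u$.

Since $(u,u)\notin E$, the objective as a function of the bits $\xi,\xi'$ of $u$ has the form $\varphi(\xi,\xi')=\min\{q,i_0+i_1\xi+i_2\xi'\}$ with $i_1,i_2\ge0$. Making the bits independent changes its mean by

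$$h_u(1-h_u)\big[\varphi(1,1)+\varphi(0,0)-\varphi(1,0)-\varphi(0,1)\big],$$

which is at most zero by concavity. □

The next lemma measures the benefit of spare bidders. Define $\psi(h,s)=s\big(1-(1-h)^{1/s}\big)$ and $\psi(h,0)=0$.

**Lemma 4.3.** *Let $U\subseteq V$ and $s\in[0,1]^U$ with $\sum_vs_v\le q$, where $q\ge0$ is an integer. For weights $w_v\ge0$, the expected sum of the $q$ largest weights in $U\cap H$ is at least $\sum_{v\in U}w_v\psi(h_v,s_v)$.*

PROOF. By integrating over the level sets of $w$, it suffices to show

$$\mathbb E\min\{q,|U\cap H|\}\ge\sum_{v\in U}\psi(h_v,s_v).$$

By continuity, assume $0<h_v<1$, and put $r_v=-\ln(1-h_v)$. We induct on $|U|$, the empty case being trivial. We may take $s$ to maximize the right side.

If some $s_v=0$, delete $v$. If some $s_v=1$, apply induction after using

$$\min\{q,|U\cap H|\}\ge\mathbf 1[v\in H]+\min\{q-1,|(U\setminus\{v\})\cap H|\}.$$

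Otherwise all $s_v$ lie in $(0,1)$, so the partial derivatives $1-(1+r_v/s_v)e^{-r_v/s_v}$ are equal. This expression is strictly increasing in $r_v/s_v$. All these quotients therefore have a common value $\tau$.

Give each $v$ an independent exponential clock of rate $s_v$, and let $Y_t$ count the clocks that have rung by time $t$. Then $Y_\tau$ is distributed as $|U\cap H|$. Put $\sigma=\sum_vs_v\le q$. While $Y_t<q$, it increases at rate at least $\sigma-Y_t$. Hence $m(t)=\mathbb E\min\{q,Y_t\}$ satisfies $m'\ge\sigma-m$. This gives $m(\tau)\ge\sigma(1-e^{-\tau})=\sum_v\psi(h_v,s_v)$. □

**Lemma 4.4.** *Let $s_{uv}\in[0,1]$ be supported on $E$, with $\sum_vs_{uv}\le q$ for each $u$. Put $R_v=\sum_u\theta_u\psi(h_v,s_{uv})/h_v$. Then*

$$\mathbb E\big(q-|\Gamma(A)\cap H|\big)^+\le q\prod_v\Big(1-\frac{h_v(1-e^{-R_v})}q\Big).$$

PROOF. Give each $u$ a Poisson process of rate $\theta_u$, independently of each other and of $H$. Let $A_t$ be the set of users with an arrival by time $t$, so that $A_1$ is distributed as $A$. For $j\in\{0,\dots,q\}$ and $U\subseteq V$, define

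$$D_t(j,U)=\mathbb E\big(j-|\Gamma(A_t)\cap H\cap U|\big)^+,\qquad\Phi_t(j,U)=j\prod_{v\in U}\varphi_v,$$

where $\varphi_v=1-h_v(1-e^{-R_vt})/q\in(0,1]$. We have $D_0=\Phi_0$, and we prove $D_1\le\Phi_1$. With $w_v=e^{-R_vt}/(q\varphi_v)$,

$$\partial_t\Phi_t(j,U)=-\Phi_t(j,U)\sum_{v\in U}h_vR_vw_v.\tag{6}$$

*One arrival.* Given $t,u,U$, scan $\Gamma(\{u\})\cap U$ in decreasing order of $w_v$, revealing membership in $H$. Stop when $q$ members have been found or the list ends. Let $J$ be the set scanned so far and $F$ the number of members found. Track

$$M=(1-F/q)\Lambda,\qquad\Lambda=\prod_{v\in J}\varphi_v^{-1}\ge1.$$

Initially $M=1$. Given the history, scanning $v$ decreases $M$ in expectation by

$$\frac{\Lambda}{\varphi_v}\Big[\frac{h_v}q-(1-\varphi_v)\Big(1-\frac Fq\Big)\Big]\ge\frac{\Lambda}{\varphi_v}\Big[\frac{h_v}q-(1-\varphi_v)\Big]\ge h_vw_v.$$

Let $J_u,F_u,M_u$ be the final values. Whether $v$ is scanned is independent of whether $v\in H$. So $\mathbb E[1-M_u]$ is at least the expected total weight of the members found. By Lemma 4.3,

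$$\mathbb E[1-M_u]\ge\sum_{v\in U}w_v\psi(h_v,s_{uv}).$$

Also, $(j-F_u)^+\le j(1-F_u/q)$, so $\Phi_t((j-F_u)^+,U\setminus J_u)\le M_u\Phi_t(j,U)$. Summing with weights $\theta_u$ and using (6) gives

$$\sum_u\theta_u\Big(\mathbb E\,\Phi_t\big((j-F_u)^+,U\setminus J_u\big)-\Phi_t(j,U)\Big)\le\partial_t\Phi_t(j,U).\tag{7}$$

*All arrivals.* For small $\Delta>0$, define the averaging operator

$$(P_t\Psi)(j,U)=\Big(1-\Delta\sum_u\theta_u\Big)\Psi(j,U)+\Delta\sum_u\theta_u\,\mathbb E\,\Psi\big((j-F_u)^+,U\setminus J_u\big).$$

After a scan, the unscanned memberships retain their independent laws. Conditioning on the arrivals in the first $\Delta$ units of time therefore gives $D_{t+\Delta}\le P_tD_t+O(\Delta^2)$. By (7), $P_t\Phi_t\le\Phi_{t+\Delta}+O(\Delta^2)$.

Both errors are uniform in $t\in[0,1]$. Thus $\max_{j,U}(D_t-\Phi_t)$ grows by $O(\Delta^2)$ per step. Taking $1/\Delta$ steps and letting $\Delta\to0$ proves $D_1\le\Phi_1$. The lemma is the case $(j,U)=(q,V)$. □

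The next lemma explains the choice of $\theta$. Let $\zeta(y)=\theta(y)$ for $y\le2/3$, and $\zeta(y)=(19+24y)/60$ for $y\ge2/3$. Then $\zeta$ is continuous and $\zeta\le\theta$.

**Lemma 4.5.** *Let $x,y\in(0,1]$, $0<z\le\min\{x,y\}$, and $h=e^{-\theta(1-y)}$. Then*

$$\text{(a)}\quad\frac{\theta(x)\,\psi(h,z/x)}h\ge z\,\frac{\zeta(y)}y,\qquad\qquad\text{(b)}\quad h\big(1-e^{-\zeta(y)}\big)\ge\kappa y.$$

PROOF. (a) The function $B(T)=(1-(1-h)^T)/h$ is nondecreasing, with $B(1)=1$. We must show

$$\frac{\theta(x)}xB(x/z)\ge\frac{\zeta(y)}y.\tag{8}$$

Put $y'=\max\{y,1/2\}$, so that $\zeta(y)/y=\zeta(y')/y'$. If $x\le y'$, then (8) holds because $\theta(x)/x$ is nonincreasing.

Suppose $x>y'$, so that $h<1$. Write $1-h=e^{-2r}$ and $\tau=\tanh r=h/(2-h)$. For $t\in[0,1]$, concavity gives $\tanh(tr)\ge t\tau$. Equivalently, $(1-h)^t\le(1-\tau t)/(1+\tau t)$, which yields

$$B(1+t)\ge\frac{1+t}{1+\tau t}.$$

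Take $1+t=x/y'\le x/z$. The left side of (8) is then at least $\theta(x)/(y'+\tau(x-y'))$. On $x\in[y',1]$ this is a quotient of positive affine functions, so it suffices to check the endpoints. At $x=y'$, use $\theta\ge\zeta$.

For $x=1$, put $d=1-y'\le1/2$. Since $h\le e^{-d}$, we have $\tau\le1/(2e^d-1)\le(1+d)^{-2}$. With $P=(1-d)(1+d)^2$, it remains to show

$$\frac34\cdot\frac P{P+d}\ge\zeta(1-d).$$

For $d\in[1/3,1/2]$, this is equivalent to $4d-2d^2-2d^3\ge1$. The left side is concave, with endpoint values $28/27$ and $5/4$.

For $d\in[0,1/3]$, it is equivalent to $2-17d+46d^2-26d^3-24d^4\ge0$. The left side is at least $2-17d+46d^2-34d^3$. This cubic is convex on the interval, and has value $3/32$ and slope $-3/8$ at $d=1/4$. It is therefore at least $1/16$ there.

(b) For $y\le1/2$, we have $h=\kappa e^{y/2}$, so the left side is $2\kappa\sinh(y/2)\ge\kappa y$.

For $y=1-d\ge1/2$, we have $h=e^{-d}$, and the claim becomes

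$$C(d):=e^{3/4-\zeta(1-d)}+(1-d)e^d\le e^{3/4}.$$

On $[0,1/3]$, $C'(d)=\frac25e^{1/30+2d/5}-de^d>0$, because $de^{3d/5-1/30}\le e^{1/6}/3<2/5$.

On $[1/3,1/2]$, $C(d)=e^{d/2}+(1-d)e^d$. This expression is largest where $de^{d/2}=1/2$. There it equals $t^2+t/2$, with $t=e^{d/2}$. Since $0.408\,e^{0.204}>1/2$, we have $t<e^{0.204}<1.2263$. Hence $C<2.11697<e^{3/4}$. □

**Lemma 4.6.** *If $z$ is supported on $E$ and satisfies (5), and $Z=\sum_{u,v}z_{uv}$, then*

$$\mathbb E\min\{q,|\Gamma(S)\setminus S|\}\ge q\big(1-e^{-\kappa Z/q}\big)\ge\alpha Z.$$

PROOF. Take $s_{uv}=z_{uv}/x_u$ in Lemma 4.4, with $s_{uv}=0$ when $x_u=0$. Fix $v$ with $Z_v:=\sum_uz_{uv}>0$, and put $y=1-x_v\ge Z_v$. Lemma 4.5(a) gives $R_v\ge Z_v\zeta(y)/y$. Concavity and Lemma 4.5(b) then give

$$h_v(1-e^{-R_v})\ge\frac{Z_v}y\,h_v\big(1-e^{-\zeta(y)}\big)\ge\kappa Z_v.$$

The product in Lemma 4.4 is thus at most $e^{-\kappa Z/q}$, and Lemma 4.2 yields the first inequality. The second follows from concavity and $Z\le q$. □

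**Theorem 4.7.** *For every fixed $\varepsilon\in(0,\alpha)$, under IC, LT, or the list model, Algorithm 1 runs in polynomial time and always returns a feasible plan. Its expected profit is at least*

$$\frac{\alpha-\varepsilon}{1+\rho}\,\max_{S,Q}f(S,Q).$$

PROOF. Fix an NFT, a quantity, and $\hat g$, and suppose $b>\delta^{-2}$. For each $\omega$ and $t$, restrict $E_\omega$ and $z^\omega$ to the pairs with $\mathrm{val}(v)>t$. The constraints (5) still hold. Applying Lemma 4.6 and integrating as in (4) gives $\mathbb E\hat g(S)\ge\alpha\hat g^*$.

*Truncation.* Let $S'$ be the retained set, and suppose $|S|>b$. In each $\omega$, assign every buyer under $S$ to one seed that reaches her. If that seed is retained, she remains an active non-seed. There are at most $q$ such buyers, so

$$\mathbb E[\hat g(S')\mid S]\ge\frac b{|S|}\,\hat g(S).$$

Since $\hat g(S')\le\hat g^*$, every $S$ satisfies

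$$\hat g(S)\le\mathbb E[\hat g(S')\mid S]+\hat g^*\,\frac{(|S|-b)^+}b.$$

The mean and variance of $|S|$ are at most $\sum_ux_u\le b$. Hence

$$\mathbb E(|S|-b)^+\le\tfrac12\,\mathbb E\big||S|-\mathbb E|S|\big|\le\sqrt b/2,$$

and so $\mathbb E\hat g(S')\ge(\alpha-\delta/2)\hat g^*$. Enumeration also meets this bound.

*Quantities and breeding.* Apply the bound at a quantity attaining $TP_k^*$. By Lemma 4.1 and the final selection rule, the expected true revenue of NFT $k$ is at least

$$(1-\delta)\big[(\alpha-\delta/2)(1-\delta)-\delta\big]TP_k^*\ge(\alpha-3\delta)\,TP_k^*.$$

The constraints on different NFTs are separate, so $\max TP=\sum_kTP_k^*$. Lemma 3.1 now gives the stated ratio.

*Time.* There are at most $|N|n$ subproblems. Each needs either a linear program of polynomial size or $n^{O(1/\varepsilon^2)}$ evaluations of $\hat g$. □

Two special cases follow from the same proofs.

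- If $q\ge n$, the supply never binds. Letting $q\to\infty$ in Lemma 4.6 improves the rounding factor at that quantity to $\kappa>0.472$.
- If bidders never have live outgoing edges, only non-bidders need to be seeded. On those users, (4) is monotone and submodular, so the greedy algorithm [15] gives $(1-1/e-\varepsilon)/(1+\rho)$. The instances of Theorem 3.2(2) are of this kind, so this ratio is optimal for that class.

## 5 CONCLUSION

In the three diffusion models considered, NPM admits the expected ratio $(0.3764-\varepsilon)/(1+\rho)$, with no further dependence on the network size, the quantities, or the breeding quota. The order $1/(1+\rho)$ is necessary under IC and in the list model. This lower bound uses the dependence of offspring rarity on the whole population.

The exact numerator remains open. Unless NP ⊆ BPP, it lies between $0.3764$ and $0.4329$ in the list model, and between $0.3764$ and $1-1/e$ under IC. Our algorithm has a much larger running-time bound than QOOA, and we have not evaluated it experimentally.
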